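\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\To}{\Rightarrow}
\newcommand{\imp}{\supset}
\newcommand{\gfp}{\mathsf{gfp}\,}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\fin}{\mathsf{fin}}
\newcommand{\co}{\mathsf{co}}
\newcommand{\rk}{\mathrm{rank}}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathcal R}

\begin{document}
\title{Which Finitary Forests Contain All Proofs?\\ A Dichotomy for Coinductive Proof Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Esp\'irito Santo, Matthes and Pinto represent spaces of proofs in intuitionistic implicational logic by lambda-terms with sums and fixed points, interpreted by means of an operation called decontraction. Their type system guarantees that every member of a closed typed term is a solution, that is, a possibly infinite proof. We ask whether the converse can be checked: does a given closed typed term contain all proofs, or all solutions, of its type? We settle both versions at every simple type. If the proofs (respectively, solutions) of the type can be written with a fixed finite set of variable names, then a term that needs no decontraction contains them all, and inclusion between terms of that type is decidable. Otherwise no such term contains them all, and the question is $\Pi^0_1$-complete at that one type, even for terms whose annotations are as in the canonical representation. It is decidable which case holds. The double negation of Peirce's law falls in the second. In contrast, equality of the forests denoted by closed typed terms is decidable in doubly exponential time.
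\end{abstract}

\section{Introduction}

A description of a search space can be wrong in two ways: it can offer something that is not a solution, and it can omit something that is. For the finitary calculus $\lambda^{\mathsf{gfp}}_\Sigma$ of Esp\'irito Santo, Matthes and Pinto \cite{EMP}, the first defect is excluded by typing. About the second, it is known that every sequent $\sigma$ has a canonical term $\mathcal F(\sigma)$ that omits nothing. But the calculus has many other terms. One can unfold fixed points, make choices earlier, or remove alternatives that look redundant, and transformations of this kind are proposed in \cite{EMP} as a way to express control in proof search. Can one tell afterwards whether a proof has been lost? We call this the \emph{coverage problem}.

If the terms were finite tree automata, coverage would be decidable. What sets them apart is \emph{decontraction}: when a loop is re-entered, a hypothesis comes to stand also for the copies of it introduced in the meantime. This operation looks harmless, since it only adds alternatives. We show that, at every type where it is needed to reach all proofs, it makes coverage undecidable.

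The results, all about closed typed terms, are the following. Items 2 and 3 hold both for proofs and for possibly infinite solutions.
\begin{enumerate}
\item Equality of the denoted forests is decidable (Theorem~\ref{thm:eq}). In particular, one can decide whether a term denotes the full solution space.
\item Simple types divide effectively into \emph{narrow} and \emph{wide} ones. At a narrow type, coverage can be achieved without decontraction, and it is decidable, as is inclusion. At each wide type, coverage requires decontraction and is $\Pi^0_1$-complete (Theorem~\ref{thm:main}).
\item The lower bound holds for \emph{tight} terms, in which every fixed point and every fixed-point variable is annotated with the current sequent, as in $\mathcal F(\sigma)$.
\end{enumerate}

Two obstacles stand in the way of the lower bound. The type is fixed and arbitrary, so it supplies no alphabet in which to write a computation: everything has to be encoded in the choice among hypotheses of one formula. Moreover, in a tight term the assertion ``this head is $x$'' does not survive a loop, because $x$ acquires its later copies. We work with two weaker assertions that do survive, ``this head is not $x$'' and ``this head is $x$ or a later copy''. Together they suffice to locate first occurrences, and we encode tilings in the distances between first occurrences.

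Section~\ref{sec:back} recalls the calculi. Section~\ref{sec:compare} defines coverage and decides equality. Section~\ref{sec:narrow} introduces the division of types and treats the narrow ones. Section~\ref{sec:tests} shows what tight terms can express, and Section~\ref{sec:wide} uses this to prove the dichotomy. Section~\ref{sec:mono} applies it to monatomic types. Related work is discussed in Section~\ref{sec:final}.

\section{Background}\label{sec:back}

\subsection{Solutions and forests}

The material of this subsection and the next is from \cite{EMP}. Types are built from atoms with $\imp$, so each has the form $\vec A\imp p$. \emph{Coterms} are the finite or infinite terms built with $\lambda x^A.M$ and $x\tup{M_1,\dots,M_k}$, up to renaming of bound variables. They are typed by reading the following rules coinductively:
\[
\frac{\Gamma,x:A\vdash M:B}{\Gamma\vdash\lambda x^A.M:A\imp B}
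\qquad
\frac{(x:\vec B\imp p)\in\Gamma\qquad\forall j,\ \Gamma\vdash M_j:B_j}{\Gamma\vdash x\tup{M_j}_j:p}
\]
If $\Gamma\vdash M:A$, then $M$ is a \emph{solution} of $\Gamma\To A$. A \emph{proof} is a finite solution.

\emph{Forests} are generated coinductively by
\[
N::=\lambda x^A.N\mid E_1+\dots+E_n,\qquad E::=x\tup{N_1,\dots,N_k}\qquad(n,k\ge0).
\]
Their equality is bisimilarity up to renaming of bound variables, with sums treated as sets. A \emph{member} of a forest is a coterm obtained by choosing a summand at every sum encountered.

Let $|\Gamma|$ be the set of types declared in $\Gamma$, and write $\Theta\le\Theta'$ if $\Theta\subseteq\Theta'$ and $|\Theta|=|\Theta'|$. In that case the \emph{decontraction} $[\Theta'/\Theta]N$ is defined. Throughout $N$, it replaces each alternative $z\tup{\dots}$ whose head is a free variable with $(z:C)\in\Theta$ by the sum of the $w\tup{\dots}$ such that $w=z$ or $(w:C)\in\Theta'\setminus\Theta$.

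\subsection{The finitary system}

The terms of $\lambda^{\mathsf{gfp}}_\Sigma$, or \emph{finitary forests}, are generated inductively by
\[
T::=\lambda x^A.T\mid\gfp X^{\Theta\To p}.\textstyle\sum_iE_i\mid X^{\Theta\To p},\qquad E::=x\tup{T_1,\dots,T_k}.
\]
Typing uses a second context $\Xi$ for fixed-point variables. Besides the two rules above, it has
\[
\frac{(X:\Theta\To p)\in\Xi\qquad\Theta\le\Theta'\subseteq\Gamma}{\Xi\,\rfloor\,\Gamma\vdash X^{\Theta'\To p}:p}
\qquad
\frac{\Theta\subseteq\Gamma\qquad\forall i,\ \Xi,X:\Theta\To p\,\rfloor\,\Gamma\vdash E_i:p}{\Xi\,\rfloor\,\Gamma\vdash\gfp X^{\Theta\To p}.\sum_iE_i:p}
\]
The interpretation $\sem T_\xi$, called general-purpose in \cite{EMP}, commutes with abstraction and application. It interprets $\gfp X^\rho.\sum_iE_i$ as the unique forest $N$ such that $N=\sum_i\sem{E_i}_{\xi\cup[X^\rho\mapsto N]}$, and it sets
\[
\sem{X^{\Theta'\To p}}_\xi=[\Theta'/\Theta]\,\xi(X^{\Theta\To p}).
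\]
We use two results of \cite{EMP}.
\begin{itemize}
\item \emph{Soundness.} If $\Xi\,\rfloor\,\Gamma\vdash T:A$ and $\xi$ interprets $\Xi$ by forests that are well typed in $\Gamma$, then $\sem T_\xi$ has type $A$ in $\Gamma$. Its free variables are thus declared in $\Gamma$, and its members are solutions of $\Gamma\To A$.
\item \emph{Completeness.} From a sequent $\sigma$ one can compute a term $\mathcal F(\sigma)$, typed by $\sigma$ with empty $\Xi$, that denotes the \emph{full solution space} $\mathcal S(\sigma)$. The members of this forest are exactly the solutions of $\sigma$.
\end{itemize}
Abstracting the context turns a sequent into a type and affects none of our questions. We therefore fix a type $A$ and call $T$ an \emph{$A$-term} if $\vdash T:A$ with both contexts empty. By a member of $T$ we mean a member of $\sem T$.

\subsection{Trees and automata}

We view a coterm as a tree with \emph{binders} $\lambda x^C$, which have one child, and \emph{applications}, which have one child per argument. Addresses are words of child numbers. ``Above'' means ``proper ancestor of''. A \emph{$C$-binder} binds a variable of type $C$. A binder is \emph{vacuous} if its variable does not occur.

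The \emph{skeleton} of a solution replaces every variable, at binders and at heads, by its type. The skeletons of solutions of $A$ are trees over a finite alphabet. Given such a skeleton, we may choose independently, for each application, any binder above it of the type of its head. Every such choice gives a solution.

A tree lies in the \emph{closure} of a set if, for every depth, it agrees up to that depth with some element of the set. For solutions, agreement includes the references of heads to binders. A \emph{safety automaton} is a nondeterministic top-down finite tree automaton that accepts a finite or infinite tree whenever it has a run on it. In monadic second-order logic (MSO), we regard a tree as a labelling of all addresses, with a blank at those that are not nodes.

We need two consequences of Rabin's theorem \cite{Rabin}. First, inclusion between safety automata is decidable, on all trees and on finite trees. Second, from an MSO definition of a set of trees one can compute a safety automaton for its closure. For the latter, take a Rabin automaton for the set, delete the states with empty language, and drop the acceptance condition.

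\section{Comparing finitary forests}\label{sec:compare}

We first separate two senses in which a term can be exhaustive. We then give an operational description of the semantics, and use it to decide the stronger one.

\subsection{Coverage}

To treat proofs and solutions together, let $\mu$ range over $\{\fin,\co\}$. A \emph{$\fin$-solution} is a proof, and a \emph{$\co$-solution} is any solution. The \emph{$\mu$-members} of an $A$-term are its members that are $\mu$-solutions.

\begin{definition}[Covering, tight and plain terms]
Let $T$ be an $A$-term.
\begin{enumerate}
\item $T$ \emph{$\mu$-covers} $A$ if every $\mu$-solution of $A$ is a member of $T$.
\item $T$ is \emph{tight} if the context of each of its annotations consists of all the declarations made above that annotation.
\item $T$ is \emph{plain} if every occurrence of a fixed-point variable has the same annotation as its binder.
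\end{enumerate}
\end{definition}

The term $\mathcal F(\To A)$ is tight. In the interpretation of a plain term, every decontraction is the identity.

\begin{example}\label{ex:three}
Let $D=(p\imp p)\imp p$ and $\mathsf{THREE}=D\imp p$. With $\rho=(x:D\To p)$ and $\rho'=(x:D,y:p\To p)$, consider
\[
\lambda x^D.\gfp X^\rho.\;x\tup{\lambda y^p.X^\rho}+x\bigl\langle\lambda y^p.\gfp Y^{\rho'}.\,y+x\tup{\lambda z^p.Y^{\rho'}}\bigr\rangle .
\]
This plain term guesses which variable of type $p$ will be used, if any, and so it $\co$-covers $\mathsf{THREE}$. It does not denote the full solution space, in which that choice is made only at the moment of use.
\end{example}

\subsection{Unfolding}

Let $T$ be an $A$-term whose bound variables have distinct names. For an occurrence $u$ of a subterm, let $\Gamma_u$ consist of the declarations above $u$. Going down from the root, define $N_u$ as the interpretation of $u$ in the environment that sends the variable of each fixed point $g$ above $u$ to $N_g$. By soundness, the free variables of $N_u$ are declared in $\Gamma_u$.

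A \emph{valuation} $\eta$ for $u$ assigns a finite set of variables to each variable of $\Gamma_u$. The forest $N_u\eta$ is obtained by replacing, simultaneously and without capture, each alternative with free head $z$ by the sum of its variants with heads in $\eta(z)$.

Suppose that $u=X^{\Theta'\To p}$ is bound by a fixed point $g$ annotated with $\Theta\To p$. We define a valuation $\eta^u$ for $g$ by
\[
\eta^u(z)=\eta(z)\cup\bigcup_{(w:C)\in\Theta'\setminus\Theta}\eta(w)\quad\text{if }(z:C)\in\Theta,
\qquad \eta^u(z)=\eta(z)\quad\text{otherwise.}
\]

\begin{lemma}[Unfolding]\label{lem:unfold}
\leavevmode
\begin{enumerate}
\item If $u=\lambda x^C.v$, then $N_u\eta=\lambda y^C.N_v\,\eta[x\mapsto\{y\}]$ for fresh $y$.
\item If $u=\gfp X^\rho.\sum_ix_i\tup{v_{ij}}_j$, then $N_u\eta=\sum_i\sum_{y\in\eta(x_i)}y\tup{N_{v_{ij}}\eta}_j$.
\item If $u$ is a fixed-point variable bound by $g$, then $N_u\eta=N_g\eta^u$.
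\end{enumerate}
\end{lemma}
\begin{proof}
The first two items follow from the defining equations of the interpretation. For the third, we have $N_u=[\Theta'/\Theta]N_g$, and decontraction is itself replacement along a valuation $\theta$. Replacing along $\theta$ and then along $\eta$ gives the same forest as replacing along $z\mapsto\bigcup_{w\in\theta(z)}\eta(w)$. Indeed, since sums are sets, the pairs of results of these two operations form a bisimulation. The composite valuation is $\eta^u$.
\end{proof}

\subsection{Equality of forests}

The sets in a valuation grow without bound, but only the way in which they overlap matters for equality.

\begin{theorem}[Equality]\label{thm:eq}
Given $A$-terms $T$ and $T'$, one can decide in doubly exponential time whether $\sem T=\sem{T'}$. In particular, it is decidable whether $\sem T=\mathcal S(\To A)$.
\end{theorem}
\begin{proof}
Consider a pair of forests $N_u\eta$ and $N_{u'}\eta'$ arising from $T$ and $T'$. The \emph{colour} of a variable $y$ is $(\{z:y\in\eta(z)\},\{z':y\in\eta'(z')\})$. The \emph{state} of the pair is $(u,u',P)$, where $P$ is the set of colours of variables other than $(\emptyset,\emptyset)$. If $n$ is the total size of the input, there are at most $n^22^{2^n}$ states.

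Item 3 of Lemma~\ref{lem:unfold} changes the colour of each variable in a way that depends only on its old colour. It therefore induces an operation on states, after which neither $u$ nor $u'$ is a fixed-point variable. Call a set $Q$ of states \emph{consistent} if every element, after this operation, is a state $(u,u',P)$ of one of two kinds.
\begin{itemize}
\item We have $u=\lambda x^C.v$, $u'=\lambda x'^C.v'$ and $(v,v',P\cup\{(\{x\},\{x'\})\})\in Q$.
\item Both are fixed points, with summands $x_i\tup{v_{ij}}_j$ and $x'_{i'}\tup{v'_{i'j}}_j$. For every $(Z,Z')\in P$ and every $i$ with $x_i\in Z$, there is a summand $i'$ of the same arity such that $x'_{i'}\in Z'$ and $(v_{ij},v'_{i'j},P)\in Q$ for all $j$. The symmetric condition also holds.
\end{itemize}
By Lemma~\ref{lem:unfold}, the states of pairs of equal forests form a consistent set, and the pairs whose states lie in a consistent set form a bisimulation. Hence $\sem T=\sem{T'}$ iff $(T,T',\emptyset)$ lies in the largest consistent set. That set is computed by repeatedly deleting offending states. For the last assertion, take $T'=\mathcal F(\To A)$.
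\end{proof}

\section{Narrow and wide types}\label{sec:narrow}

In this section we define the dividing line, which is a condition on two cycles in a finite graph, and establish the positive half of the dichotomy.

\subsection{The search graph}

Consider pairs $(\B,C)$, where $\B\cup\{C\}$ is a set of subformulas of $A$. Such a pair is \emph{live} if a sequent $\Gamma\To C$ with $|\Gamma|=\B$ has a $\mu$-solution. The choice of $\Gamma$ is irrelevant, since a head can be replaced by another of the same type. The live pairs are computable. They form the least ($\mu=\fin$) or greatest ($\mu=\co$) fixed point of the two typing rules, read on pairs.

A type $H=C_1\imp\dots\imp C_k\imp p$ is \emph{available} at $(\B,p)$ if $H\in\B$ and all $(\B,C_j)$ are live. The \emph{search graph} has the live pairs as vertices, and two kinds of edges.
\begin{itemize}
\item There is an edge $(\B,C\imp D)\to(\B\cup\{C\},D)$, which \emph{binds} $C$.
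\item For each $H$ as above available at $(\B,p)$, and each $j$, there is an edge $(\B,p)\to(\B,C_j)$ labelled $(H,j)$. It \emph{emits} $B$ if $H=B$, or if for some $i\ne j$ a vertex at which $B$ is available can be reached from $(\B,C_i)$.
\end{itemize}
Each node of a $\mu$-solution determines a vertex, and each step to a child follows an edge. By a cycle we mean a non-empty closed walk.

\begin{definition}[Wide and narrow types]
$A$ is \emph{$\mu$-wide} if, for some type $B$, one can reach from $(\emptyset,A)$ a cycle with an edge that binds $B$, and from that cycle a cycle with an edge that emits $B$. The two cycles may coincide. Otherwise $A$ is \emph{$\mu$-narrow}.
\end{definition}

The condition is decidable. A type without $\mu$-solutions is $\mu$-narrow.

\begin{example}\label{ex:dn}
Let $B=(p\imp q)\imp p$, $\mathsf{PEIRCE}=B\imp p$ and $\mathsf{DNPEIRCE}=(\mathsf{PEIRCE}\imp q)\imp q$. With $\B=\{\mathsf{PEIRCE}\imp q,\,B,\,p\}$, the search graph of $\mathsf{DNPEIRCE}$ has the reachable cycle
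\[
(\B,q)\to(\B,\mathsf{PEIRCE})\to(\B,p)\to(\B,p\imp q)\to(\B,q).
\]
All four vertices have proofs, because $p\in\B$. The second edge binds $B$ and the third emits $B$. So the type is wide for both values of $\mu$.
\end{example}

\subsection{Narrow types}

\begin{lemma}[Few useful binders]\label{lem:few}
If $A$ is $\mu$-narrow, one can compute a number $K$ such that every branch of every $\mu$-solution of $A$ has at most $K$ non-vacuous binders.
\end{lemma}
\begin{proof}
Let $\kappa$ be the number of vertices, and let $d\ge1$ bound the arities. Fix a type $B$ and a branch with more than $\kappa$ $B$-binders, and let $u$ be the $(\kappa+1)$-st of them. Two of the first $\kappa+1$ have the same vertex, so the path to $u$ traverses a cycle that binds $B$.

Take a finite set $O$ of applications below $u$ with head of type $B$, and close it under lowest common ancestors. Ordered by ancestry, the result is a tree of degree at most $d$. Suppose it contains a descending chain $o_0,\dots,o_{\kappa+1}$. For $e\le\kappa$, either $o_e\in O$, or $o_e$ has elements of $O$ in two different arguments. In both cases the edge leaving $o_e$ towards $o_{e+1}$ emits $B$. Two of $o_0,\dots,o_\kappa$ have the same vertex, and this gives a cycle that emits $B$, contrary to narrowness.

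There is thus no such chain, and $|O|\le(d+1)^\kappa$. Every non-vacuous $B$-binder at or below $u$ has its own occurrence below $u$. Hence the branch has at most $\kappa+(d+1)^\kappa$ non-vacuous $B$-binders. Sum this bound over the subformulas $B$ of $A$.
\end{proof}

It follows that every $\mu$-solution can be written with the names $y_0,\dots,y_K$: use $y_0$ for vacuous binders, and $y_e$ for the $e$-th non-vacuous binder of a branch.

\begin{proposition}[Decontraction is dispensable]\label{prop:plain}
If $A$ is $\mu$-narrow, then some plain $A$-term $\mu$-covers $A$.
\end{proposition}
\begin{proof}
The term guesses which variables to keep. For a context $\Delta$ with at most $K$ declarations, define corecursively
\[
\mathcal G(\Delta,p)=\sum y\tup{\lambda\vec z_j.\mathcal G(\Delta_j,p_j)}_j .
\]
The sum ranges over all $(y:C_1\imp\dots\imp C_k\imp p)\in\Delta$, where $C_j=\vec D_j\imp p_j$, and all choices of contexts $\Delta_j$ of size at most $K$ that extend $\Delta$ by some of the fresh declarations $\vec z_j:\vec D_j$.

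Unfold this definition, placing $\gfp X^{\Delta\To p}$, with $X$ fresh, in front of each sum. When a pair $(\Delta,p)$ recurs on a branch, write the corresponding $X^{\Delta\To p}$ and stop. This terminates, since $\Delta$ can grow at most $K$ times. The resulting term is typed and plain. It denotes $\mathcal G(\Delta,p)$, by induction on its subterms, with each $X^{\Delta_0\To p_0}$ interpreted as $\mathcal G(\Delta_0,p_0)$, and by uniqueness of fixed points.

For $A=\vec D\imp p$, begin with $\lambda\vec z$ and one sum, under an unused fixed point. This sum collects the alternatives of $\mathcal G(\Delta,p)$ for all $\Delta\subseteq\vec z:\vec D$ of size at most $K$, with their arguments represented as above. By Lemma~\ref{lem:few}, each $\mu$-solution is a member: keep exactly its non-vacuous variables.
\end{proof}

\begin{proposition}[Inclusion is decidable]\label{prop:incl}
Given a $\mu$-narrow type $A$ and $A$-terms $T,T'$, one can decide whether every $\mu$-member of $T$ is a member of $T'$.
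\end{proposition}
\begin{proof}
Coterms written with the names $y_0,\dots,y_K$, with shadowing allowed, are trees over a finite alphabet. We build a safety automaton for those that denote members of $T$. Its states are pairs $(u,\theta)$, where $\theta$ assigns a set of names to each variable of $\Gamma_u$. It starts in $(T,\emptyset)$.
\begin{itemize}
\item If $u$ is a fixed-point variable bound by $g$, it behaves as in the state $(g,\theta^u)$.
\item If $u=\lambda x^C.v$, it reads some $\lambda y^C$, removes $y$ from all sets, puts $\theta(x)=\{y\}$, and moves to $v$.
\item If $u$ is a fixed point, it reads an application with head $y$, chooses a summand $x_i\tup{v_{ij}}_j$ of the same arity with $y\in\theta(x_i)$, and sends $(v_{ij},\theta)$ to the $j$-th child.
\end{itemize}
Compare a run with the unfolding in Lemma~\ref{lem:unfold}. At every node, $\theta(z)$ is the set of names whose innermost binder declares an element of $\eta(z)$. So runs correspond exactly to choices of summands that exhibit the input as a member.

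Every $\mu$-member of $T$ can be written with these names. The required inclusion is therefore inclusion between the automata for $T$ and $T'$, restricted to finite trees if $\mu=\fin$.
\end{proof}

\section{Finitary representation of tests}\label{sec:tests}

We now show that tight terms can guess finitely many binders and check certain assertions about their occurrences. The first subsection extends the construction of $\mathcal F(\sigma)$ to automata. The second puts the result in a logical form.

\subsection{Patterns}

Fix a number $k$. A \emph{pattern} is a skeleton in which some binders are \emph{marked}, at most $k$ on each branch, and each application has a label in $\{*,1,\dots,k\}$. At an application with head type $H$, the label \emph{admits} the following variables in scope.
\begin{itemize}
\item The label $*$ admits all unmarked variables of type $H$.
\item The label $e$ admits the $e$-th marked variable, together with all unmarked variables of type $H$ bound below it. It admits nothing if that marked variable does not exist or is not of type $H$.
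\end{itemize}
A solution \emph{fits} a pattern if it has the same skeleton and each of its heads is admitted.

\begin{lemma}[Representation of patterns]\label{lem:pattern}
From a safety automaton on patterns one can compute a tight $A$-term whose members are exactly the solutions of $A$ that fit an accepted pattern.
\end{lemma}
\begin{proof}
A \emph{situation} is a triple $s=(q,\Delta,p)$ of an automaton state, an ordered context with at most $k$ marked declarations, and an atom. An \emph{entry} for $(q,\Delta,\vec D\imp p)$ is a situation $(q',(\Delta,\vec z:\vec D),p)$ such that the automaton can pass from $q$ to $q'$ by reading binders of types $\vec D$, marked as the fresh variables $\vec z$ are. A \emph{move} of $(q,\Delta,p)$ consists of:
\begin{itemize}
\item a transition from $q$ to $(q_1,\dots,q_n)$ on a labelled application with head type $H=C_1\imp\dots\imp C_n\imp p$;
\item a variable $y$ of $\Delta$ admitted by its label;
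\item for each $j$, an entry $s_j$ for $(q_j,\Delta,C_j)$, with new variables $\vec z_j$.
\end{itemize}
Marks are chosen in advance, within a move, because abstractions cannot be summands. Define corecursively
\[
\R(s)=\sum_{\text{moves of }s}y\tup{\lambda\vec z_j.\R(s_j)}_j,
\qquad
\R_A=\lambda\vec z.\sum_s\R(s),
\]
where the last sum ranges over the entries for the initial state, the empty context and $A$. Choosing summands amounts to choosing a pattern, a run on it, and admitted heads. So $\R_A$ has the required members.

\emph{Compatibility with decontraction.} Write $\Delta\preceq\Delta,W$ if $W$ is unmarked and each of its types occurs in an unmarked declaration of $\Delta$. We claim that then, for every further context $\Lambda$,
\begin{equation}\label{eq:dec}
\R(q,(\Delta,W,\Lambda),p)=[\Delta,W/\Delta]\,\R(q,(\Delta,\Lambda),p).
\end{equation}
We check that these pairs, also under common abstractions, form a bisimulation. The transitions and entries on the two sides correspond, and their arguments are pairs of the same form with $\Lambda$ extended. It remains to compare the heads for a given transition.

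Let $H$ be its head type and $W_H$ the set of variables of type $H$ in $W$. Let $Y$ and $Y'$ be the sets admitted in $\Delta,\Lambda$ and in $\Delta,W,\Lambda$. Decontraction changes $Y$ into $Y\cup W_H$ if $Y$ meets $\Delta$, and leaves it unchanged otherwise. We must see that the result is $Y'$. This is clear if $W_H$ is empty, so assume it is not.
\begin{itemize}
\item For the label $*$, the set $Y$ meets $\Delta$ by the definition of $\preceq$, and $Y'=Y\cup W_H$.
\item For a label $e$ whose variable is in $\Delta$ and has type $H$, the set $Y$ contains that variable, and $Y'=Y\cup W_H$.
\item For any other label, $Y$ is contained in $\Lambda$, and $Y'=Y$.
\end{itemize}
This proves (\ref{eq:dec}).

\emph{The finitary term.} Let $s=(q,\Delta,p)$, and let $\Xi$ associate fixed-point variables with earlier situations. If $\Xi$ contains some $X:(q,\Delta_0,p)$ with $\Delta_0\preceq\Delta$, choose one and put $F(s;\Xi)=X^{\Delta\To p}$. Otherwise put, with $X$ fresh,
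\[
F(s;\Xi)=\gfp X^{\Delta\To p}.\sum_{\text{moves of }s}y\tup{\lambda\vec z_j.F(s_j;\Xi,X:s)}_j .
\]
Contexts only grow along a chain of calls. The first clause therefore applies as soon as the state, the atom, the number of marks and the set of unmarked types recur together. These data have finitely many values, so the recursion terminates. The terms are typed, since $\Delta_0\preceq\Delta$ implies $\Delta_0\le\Delta$.

Interpret each variable $X:s_0$ of $\Xi$ as $\R(s_0)$. Then $F(s;\Xi)$ denotes $\R(s)$, by induction on the term. For a variable, this is (\ref{eq:dec}) with $\Lambda$ empty. For a fixed point, the induction hypothesis shows that $\R(s)$ satisfies the defining equation, whose solution is unique.

Finally, take $\lambda\vec z$, followed by an unused fixed point annotated with the current sequent, followed by the sum of all $y\tup{\lambda\vec z_j.F(s_j;\emptyset)}_j$ for the moves of the initial entries. This term is tight and denotes $\R_A$.
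\end{proof}

\subsection{Certificates}

Fix a type $B$. The \emph{level} of a $B$-binder is one plus the number of $B$-binders above it. In a solution, the \emph{rank} of an application with head of type $B$ is the level of the binder of that head. All other addresses, including those that are not nodes, have rank $0$.

\begin{definition}[Certificates and tests]
A \emph{certificate} on a skeleton consists of a set $M$ of at most $k$ $B$-binders on one branch and, for each $b\in M$, two disjoint sets $U_b,V_b$ of addresses below $b$. It is \emph{true} in a solution with that skeleton if, for all $b\in M$,
\[
\rk(u)\ne\mathrm{level}(b)\quad(u\in U_b),\qquad\rk(v)\ge\mathrm{level}(b)\quad(v\in V_b).
\]
A \emph{test} is an MSO condition on a skeleton and a certificate. A solution \emph{satisfies} the test if some certificate that meets the condition is true in it.
\end{definition}

\begin{proposition}[Representation of tests]\label{prop:test}
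Let $L$ be the set of solutions of $A$ that satisfy a given test. One can compute a tight $A$-term whose set of members contains $L$ and is contained in the closure of $L$.
\end{proposition}
\begin{proof}
Call a variable \emph{compatible} with a certificate at an application $v$ if, taken as the head, it makes all the assertions about $v$ true. Let $\mathcal K$ consist of the patterns, over skeletons of solutions of $A$, for which some certificate meets the condition of the test and has these properties:
\begin{itemize}
\item $M$ is the set of marked binders;
\item every $V_b$ consists of applications with head type $B$;
\item every label admits at least one variable, and admits only compatible variables.
\end{itemize}
The set $\mathcal K$ is MSO-definable. Typing of a skeleton is a local condition together with the existence of a suitable binder above each head. Variables are represented by their binders, and levels on a branch are compared by ancestry.

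A solution that fits a pattern in $\mathcal K$ lies in $L$. Conversely, let $t\in L$, choose a true certificate that meets the condition, and mark $M$. Label an application $v$ with head $y$ as follows.
\begin{itemize}
\item If $y$ is marked, use its number. The other admitted variables are unmarked and bound below $y$, so they are compatible.
\item If $y$ is unmarked and $v$ lies in no $V_b$, use $*$. All unmarked variables are then compatible.
\item Otherwise use the number of the lowest $b$ with $v\in V_b$. This admits $y$. The variable of $b$ is compatible because $v\notin U_b$, and so are the unmarked variables bound below it.
\end{itemize}
Thus $L$ is exactly the set of solutions that fit a pattern in $\mathcal K$.

Apply Lemma~\ref{lem:pattern} to a safety automaton for the closure of $\mathcal K$. Every element of $L$ is a member of the resulting term. Conversely, let a member $t$ fit a pattern $P$ in that closure. For any depth, choose $P'\in\mathcal K$ that agrees with $P$ up to that depth. Fill $P'$ with the heads of $t$ up to that depth, and with arbitrary admitted heads further down. What a label admits depends only on the path to it, so the result lies in $L$. Hence $t$ is in the closure of $L$.
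\end{proof}

\section{Coverage at wide types}\label{sec:wide}

Throughout the first two subsections, $A$ is a fixed $\mu$-wide type. We define when a solution of $A$ encodes a tiling, and show that the solutions that do not are described by a test.

\subsection{Solutions as codes}

\begin{lemma}[Pumping]\label{lem:pump}
There are a type $B$ and addresses $\alpha,\beta,\gamma,\delta,\omega$, with $\beta$ and $\delta$ non-empty, that have the following property. Put
\[
w_n=\alpha\beta^n\gamma,\qquad a_{n,l}=w_n\delta^l\omega .
\]
For all $n$ and $m$ there is a skeleton of a $\mu$-solution of $A$ in which:
\begin{enumerate}
\item at least five $B$-binders lie above $\alpha$;
\item the number of $B$-binders above $w_n$ is at least $n$ and does not depend on $m$;
\item for every $l<m$, the node $a_{n,l}$ is an application with head type $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
We read walks in the search graph as addresses. Let $\beta$ be the cycle that binds $B$, and let $\alpha$ lead to it and go round it five times. Let $\gamma$ lead on to the source of the emitting edge $(H,j)$, and let $\delta$ be the second cycle, starting with that edge. If $H=B$, let $\omega$ be empty. Otherwise let $\omega$ enter an argument $i\ne j$ and continue to a vertex at which $B$ is available.

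Build a skeleton along $\alpha\beta^n\gamma\delta^m$. If $H\ne B$, also build along $\omega$ in each of the $m$ rounds of $\delta$, ending with an application of head type $B$. Finitely many positions remain open. All have live vertices, so they can be filled with skeletons of $\mu$-solutions.
\end{proof}

A \emph{tiling system} has tiles $1,\dots,c$, binary relations $\mathit{Hor}$ and $\mathit{Ver}$ on tiles, and sets of tiles $\mathit{Top}$, $\mathit{Left}$, $\mathit{Right}$ and $\mathit{Stop}$. A \emph{tiling} is a finite rectangular array of tiles such that:
\begin{itemize}
\item horizontal and vertical neighbours are related by $\mathit{Hor}$ and $\mathit{Ver}$;
\item the first row, first column and last column lie in $\mathit{Top}$, $\mathit{Left}$ and $\mathit{Right}$;
\item the last row begins with a tile in $\mathit{Stop}$.
\end{itemize}
From a Turing machine one can compute a system that has tilings of all sufficiently large widths if the machine halts on the empty tape, and no tiling otherwise. This is the usual simulation (see \cite{vEB}): rows are configurations padded with blanks, tiles are windows of three cells, and the machine is made to halt on its leftmost cell. Fix such a system.

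Let $v_0,v_1,\dots$ be a sequence of addresses in a solution. The \emph{search for $e$ from $l_0$} \emph{succeeds with result $f\ge l_0$} if $\rk(v_f)=e$ and $\rk(v_l)<e$ for $l_0\le l<f$. If there is no such $f$, it \emph{fails}.

\begin{definition}[Codes]\label{def:code}
A solution of $A$ is a \emph{code} if Step~1 below succeeds, and Step~2 succeeds for every $i$ with $2\le i\le r-2$. A failed search or check makes the step fail.

\emph{Step 1.} Check that $\alpha$ is a node with at least five $B$-binders above it. Search for $2$ from $0$ in $a_{0,0},a_{1,0},a_{2,0},\dots$, and let $n$ be the result. Let $r+1$ be the number of $B$-binders above $w_n$, so that $r\ge4$. From now on, use the sequence $v_l=a_{n,l}$.

\emph{Step 2, for $i$.} Put $l_0=0$ and perform rounds $j=0,1,\dots$. In round $j$, search from $l_j$ for each
\[
e\in\{2,\,3,\,i,\,i+1,\,i+2,\,r-1,\,r\},
\]
and call the result $f_{j,e}$. For $e\in\{2,i,i+1,r-1\}$ put $c_{j,e}=f_{j,e+1}-f_{j,e}$. Check that:
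\begin{itemize}
\item these numbers are tiles;
\item $c_{j,2}\in\mathit{Left}$, $c_{j,r-1}\in\mathit{Right}$ and $(c_{j,i},c_{j,i+1})\in\mathit{Hor}$;
\item for $e\in\{i,i+1\}$, we have $c_{0,e}\in\mathit{Top}$ if $j=0$, and $(c_{j-1,e},c_{j,e})\in\mathit{Ver}$ if $j>0$.
\end{itemize}
If $c_{j,2}\in\mathit{Stop}$, the step succeeds. Otherwise continue with $l_{j+1}=f_{j,r}+1$. A step that runs forever does not succeed.
\end{definition}

\begin{lemma}[Codes and halting]\label{lem:code}
If the machine does not halt, there is no code. If it halts, some $\mu$-solution of $A$ is a code. Every solution that agrees with a given code up to a sufficient depth is a code.
\end{lemma}
\begin{proof}
In a code, the indices $l_j$ and the number of rounds do not depend on $i$, since they are determined by the searches for $2$, $3$ and $r$. So the numbers $c_{j,e}$, for $2\le e\le r-1$, form a single array. The checks for the various $i$ say that it is a tiling.

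Suppose the machine halts. Choose $n$ so large that there is a tiling $(c_{j,e})$ with columns $2,\dots,r-1$, where $r+1$ is the number in item~2 of Lemma~\ref{lem:pump}. Cut it off after the first row that begins with a tile in $\mathit{Stop}$. Represent row $j$ by the sequence
\[
\underbrace{2,\dots,2}_{c_{j,2}},\ \underbrace{3,\dots,3}_{c_{j,3}},\ \dots,\ \underbrace{r-1,\dots,r-1}_{c_{j,r-1}},\ r ,
\]
and concatenate these sequences. Let $m$ be the total length, and take the skeleton for $n$ and $m$. Choose heads so that the ranks of $a_{n,0},\dots,a_{n,m-1}$ spell the concatenation, and all other applications with head type $B$ have rank $1$.

For $n'<n$, the address $a_{n',0}$ is shorter than every $a_{n,l}$, so its rank is at most $1$. Thus Step~1 finds $n$, and Step~2 reads back the tiling.

The last assertion holds because a successful execution of all the steps inspects finitely many addresses.
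\end{proof}

\subsection{Refuting codes}

A certificate cannot state the result of a search directly, because it cannot give upper bounds on ranks. For the search for $e$ from $l_0$, it can make the following assertions, where $f\ge l_0$:
\[
\begin{array}{ll}
\mathrm{hit}(f):&\rk(v_f)\ge e,\text{ and }\rk(v_l)\ne e\text{ for }l_0\le l<f;\\[2pt]
\mathrm{over}(f):&\rk(v_f)\ge e+1,\text{ and }\rk(v_l)\ne e\text{ for }l_0\le l<f;\\[2pt]
\mathrm{miss}:&\rk(v_l)\ne e\text{ for all }l\ge l_0.
\end{array}
\]

\begin{lemma}[Locating first occurrences]\label{lem:search}
If the search succeeds with result $f$, then $\mathrm{hit}(f)$ is true and all the other assertions are false. If it fails, then $\mathrm{miss}$ or some $\mathrm{over}(f)$ is true.
\end{lemma}
\begin{proof}
Suppose it succeeds. Then $\mathrm{hit}(f)$ is true. For $f'<f$, both $\mathrm{hit}(f')$ and $\mathrm{over}(f')$ are false because $\rk(v_{f'})<e$. The remaining assertions are false because $\rk(v_f)=e$.

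If it fails, then either all ranks from $l_0$ on are below $e$, or the first that is not exceeds $e$. These cases give $\mathrm{miss}$ and $\mathrm{over}$, respectively.
\end{proof}

When a search fails, a true $\mathrm{hit}$ may be misleading. This will do no harm, because the solution is then not a code in any case.

\begin{lemma}[Non-codes are testable]\label{lem:refute}
From the tiling system one can compute a test that is satisfied exactly by the solutions of $A$ that are not codes.
\end{lemma}
\begin{proof}
A \emph{refutation} is a purported record of an unsuccessful execution of Definition~\ref{def:code}. It has one of three forms.
\begin{enumerate}
\item[(a)] The initial check on $\alpha$ fails. Nothing is asserted about ranks.
\item[(b)] That check holds, and the search in Step~1 is declared to fail, by asserting $\mathrm{miss}$ or some $\mathrm{over}(f)$.
\item[(c)] That check holds, a result $n$ is declared by asserting $\mathrm{hit}(n)$, and $w_n$ is a node. A value $i$ with $2\le i\le r-2$ is chosen. There follows a sequence of rounds with declared results $f_{j,e}\ge l_j$, strictly increasing in $e$, each accompanied by its $\mathrm{hit}$ assertion. All indices $l_j$ and tiles are computed from the declared results. In these rounds all checks hold and no first tile is in $\mathit{Stop}$. Either the sequence is infinite, or it is followed by one last round. That round either has declared results as before and violates a check, or consists only of a $\mathrm{miss}$ or $\mathrm{over}$ assertion for one of its searches.
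\end{enumerate}

If a solution is not a code, its actual unsuccessful execution gives a refutation whose assertions are true, by Lemma~\ref{lem:search}. Conversely, suppose a code had a refutation with true assertions. Form (a) is impossible, and Lemma~\ref{lem:search} excludes form (b). In form (c), the same lemma shows that the declared $n$ is the actual one and, by induction on the rounds, that so are all declared results. The actual execution has no failed search or check, and it reaches a tile in $\mathit{Stop}$. The record can therefore neither end nor go on forever, which is a contradiction.

It remains to express refutations by a test. The assertions concern at most ten levels:
\[
2,\ 3,\ 4,\ i,\ i+1,\ i+2,\ i+3,\ r-1,\ r,\ r+1 .
\]
Their binders lie above $w_n$, and those used in Step~1 lie above $\alpha$. Let $M$ consist of the binders needed, and collect the assertions in the sets $U_b$ and $V_b$. We require these two sets to be disjoint, which the record of an actual execution satisfies. Indeed, the lower bound in an actual $\mathrm{hit}$ is attained with equality, so it cannot be accompanied by the corresponding inequation. At the address of an actual $\mathrm{over}$, no inequation is asserted at all.

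A refutation is specified by its form, the address $\alpha\beta^n$, the binders in $M$, seven sets of addresses holding the declared results, and at most one failing search with its address. The words $\alpha,\beta,\gamma,\delta,\omega$ are fixed, so both sequences of addresses, with their orders and successor relations, are MSO-definable from these data. Consecutive levels correspond to consecutive $B$-binders on a path. Rounds are delimited by the declared results for $r$. Tiles are differences of at most $c$ between indices, so the checks are MSO conditions. The sets $U_b$ and $V_b$ are definable from the same data. Quantifying the data existentially gives the test.
\end{proof}

\subsection{The dichotomy}

\begin{theorem}[Dichotomy]\label{thm:main}
For every simple type $A$ and each $\mu\in\{\fin,\co\}$, the following are equivalent, and it is decidable whether they hold.
\begin{enumerate}
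\item $A$ is $\mu$-narrow.
\item All $\mu$-solutions of $A$ can be written with one finite set of variable names.
\item Some plain $A$-term $\mu$-covers $A$.
\item Inclusion between the sets of $\mu$-members of $A$-terms is decidable.
\item It is decidable whether a tight $A$-term $\mu$-covers $A$.
\end{enumerate}
If they fail, then $\mu$-coverage for this fixed $A$ is $\Pi^0_1$-complete, both for all $A$-terms and for tight ones.
\end{theorem}
\begin{proof}
Item 1 is a decidable property of the search graph. It implies items 2, 3 and 4 by Lemma~\ref{lem:few} and Propositions~\ref{prop:plain} and~\ref{prop:incl}. Item 4 implies item 5, by comparison with $\mathcal F(\To A)$.

Now let $A$ be $\mu$-wide. In Lemma~\ref{lem:pump}, take $m=n$ and let the nodes $a_{n,l}$ refer to distinct binders above $w_n$. The subterm at $w_n$ then has at least $n$ free variables, so item 2 fails. When a plain term $T$ is unfolded by Lemma~\ref{lem:unfold}, each $\eta^u$ is a restriction of $\eta$, so all valuations assign singletons. Every subterm of a member thus has at most as many free variables as $T$ has binders. Hence item 3 fails too.

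Given a Turing machine, apply Proposition~\ref{prop:test} to the test of Lemma~\ref{lem:refute}. We obtain a tight $A$-term $T$. If the machine does not halt, no solution is a code, so every solution is a member of $T$. If it halts, Lemma~\ref{lem:code} gives a $\mu$-solution outside the closure of the set of non-codes, and this is not a member of $T$. So $T$ $\mu$-covers $A$ iff the machine does not halt. This proves $\Pi^0_1$-hardness and refutes items 4 and 5.

For the upper bound, Lemma~\ref{lem:unfold} lets us decide whether summands can be chosen to match a given coterm up to a given depth. Since sums are finite, K\"onig's lemma shows that a coterm is a member iff this is possible at every depth. The prefixes of $\mu$-solutions of a given depth form a finite set, computable from the search graph. Coverage says that at every depth all these prefixes can be matched, which is a $\Pi^0_1$ statement.
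\end{proof}

\begin{corollary}[No complete logic of coverage]
Let $A$ be $\mu$-wide, for instance $\mathsf{DNPEIRCE}$. No recursively enumerable proof system derives exactly the true statements ``$T$ $\mu$-covers $A$'', even for tight $T$. If $\mu=\fin$, no computable function of $T$ bounds the size of the smallest proof that $T$ omits, when it omits one.
\end{corollary}
\begin{proof}
Either would make coverage decidable.
\end{proof}

\section{Application: monatomic types}\label{sec:mono}

For types with a single atom, the criterion can be read off the syntax. Write $p^k\imp p$ for the type with $k\ge0$ arguments $p$.

\begin{theorem}[Monatomic coverage]\label{thm:mono}
Let $A=A_1\imp\dots\imp A_n\imp p$ contain no atom other than $p$. Then $\co$-coverage for $A$-terms is decidable iff
\begin{enumerate}
\item[(i)] every $A_i$ has the form $p^k\imp p$, or
\item[(ii)] every $A_i$ is $p$ or has the form $(p^k\imp p)\imp p$.
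\end{enumerate}
Moreover, $\fin$-coverage is decidable iff (i) or (ii) holds or $A$ has no proof.
\end{theorem}
\begin{proof}
We determine narrowness and apply Theorem~\ref{thm:main}. Types without $\mu$-solutions are narrow. For $\mu=\co$ the only such type is $p$, which satisfies (i), because otherwise one can apply the first hypothesis at every atomic goal. So assume that $A$ has a $\mu$-solution. By weakening and vacuous abstraction, every pair whose context contains all the $A_i$ is live.

Under (i), no reachable cycle binds anything. Under (ii), reachable cycles bind only $p$. Also every application edge has a head of arity one, so it does not emit $p$. In both cases $A$ is narrow.

Suppose that neither holds, and choose a reachable vertex $(\B,p)$ with $\B$ maximal. Every edge leaving it is followed by binding edges that return to it, and so lies on a cycle. Since (i) fails, some $A_i$ has a non-atomic argument. Each argument $D$ of such an argument belongs to $\B$ and is bound on one of these cycles.

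If some such $D$ is not atomic, then the edge $(D,1)$ emits $D$, and $A$ is wide. Otherwise $p$ is bound on a cycle, and all arguments of the $A_i$ have the form $p^k\imp p$. As (ii) fails, some $A_i$ has at least two arguments. The edge $(A_i,1)$ then emits $p$, through the second argument, and again $A$ is wide.
\end{proof}

\begin{example}
Coverage is decidable in both senses for the Booleans $p\imp p\imp p$, the Church numerals $(p\imp p)\imp p\imp p$, and $\mathsf{THREE}$. It is undecidable in both senses for the ``monster'' $\mathsf{THREE}\imp p\imp p$. The type $\mathsf{THREE}\imp p$ separates the two senses. It has no proof, being false when $p$ is false, but coverage of its solutions is undecidable.
\end{example}

\section{Final remarks}\label{sec:final}

\textbf{Contribution.} A closed typed term can be exhaustive by denoting the full solution space, or merely by having all solutions as members. The first property is always decidable. The second is decidable exactly at the types where it can be achieved without decontraction, and the same holds for coverage of proofs. At all other types, the soundness guaranteed by typing has no effective counterpart for coverage.

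\medskip
\textbf{Related work.} The calculi, decontraction and the canonical representation are due to Esp\'irito Santo, Matthes and Pinto \cite{EMP}. The proof of Lemma~\ref{lem:pattern} follows the plan of their equivalence theorem. Their later decision procedures \cite{EMPinhab,EMPfin} analyse the canonical terms and, more generally, ``proper'' terms, whose fixed points are known to stand for full solution spaces. They address inhabitation, finiteness and counting, and do not compare arbitrary terms. The search graph is a form of the grammar of Takahashi, Akama and Hirokawa \cite{TAH}.

The boundary in Theorem~\ref{thm:main} has been met before. Joly \cite{Joly01} proved that a monatomic type is finitely generated iff its closed normal terms need boundedly many variable names, and he listed the inhabited types with this property. The list in Theorem~\ref{thm:mono} is his. He also proved $\lambda$-definability undecidable at the monster type, and used this to classify the monatomic types at which it is decidable \cite{Joly03}. Those results concern generation by combinators and finite models. Ours concern a different problem, and allow any number of atoms as well as infinite solutions.

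Proving universality undecidable by guessing an error in an encoded computation is a standard method, applied to register automata by Neven, Schwentick and Vianu \cite{NSV}. For automata that read lambda-terms and follow their bindings, see Stirling \cite{Stirling}. Ong and Tzevelekos \cite{OT} proved emptiness undecidable for the alternating version. These models can test the binder of an occurrence directly. Our lower bound uses only the two weak assertions in certificates, has no alternation, and applies at every wide type.

On the positive side, inclusion is decidable for automata with name allocation, on words \cite{SKMW} and on trees \cite{PS}, by reduction to a finite supply of names. Proposition~\ref{prop:incl} uses that idea, with the bound on names coming from the type instead of the automaton. The abstraction in Theorem~\ref{thm:eq} is in the spirit of symbolic bisimulations for register automata \cite{MRT}, with overlaps between sets in place of equalities between registers.

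\medskip
\textbf{Future work.} We have not determined the exact complexity of equality, or of coverage at a fixed narrow type. Since equality is decidable, it is reasonable to look for an axiomatization of it by rules for unfolding and decontraction. Such rules would give transformations of search spaces that are guaranteed to lose no solution.

\end{document}
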